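# The Price of Parameter Selection in Stochastic Linear Bandits Is a Geometric Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

In parameter selection, the reward parameter of a stochastic linear bandit lies in one of $M$ given sets (models), and the agent is not told which. We determine, up to logarithmic factors, how much this can cost relative to the best algorithm that knows the true model. Suppose that, on a fixed action set in $\mathbb R^d$, each model can be learned with regret $\sqrt{st}$ in $t$ rounds, where $1\le s\le d^2$ and $d\le M\le e^d$. Then the union of the models can be learned with regret $\widetilde O(d^{1/2}s^{1/4}\sqrt T+\sqrt{dT\log M})$, and no better bound holds in general. The first term is the geometric mean of the regret $\sqrt{sT}$ with a known model and the regret $d\sqrt T$ with no model.

We obtain the corresponding rate for every concave regret profile and for i.i.d. action sets of any rank $k\ge3$. For fixed action sets and profiles of order at least $\sqrt t$, the lower bound holds even when the models are balls of equal radius in a norm. Finally, we show that a black-box method needs exponentially many calls to its base algorithms to attain the optimal rate.

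## 1 Introduction

In a stochastic linear bandit (LB), an agent repeatedly chooses a vector in $\mathbb R^d$ and observes its noisy inner product with an unknown parameter. Without prior knowledge, the worst-case regret is $\widetilde\Theta(d\sqrt T)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011). A *model*, meaning a set known to contain the parameter, can reduce this regret greatly. Often the agent has many candidate models, such as one per type of customer, and only one of them needs to be correct.

Moradipari et al. (2022) asked whether such an agent can do nearly as well as one that is told the true model. They treated Euclidean balls (*parameter selection*) and spans of feature maps (*feature selection*). In both cases they matched the standard guarantee of a single-model algorithm up to a factor $\sqrt{\log M}$. That guarantee, however, need not reflect what the model is worth. Their bound for balls is $\widetilde O(d\sqrt{T\log M})$, and up to logarithms this rate is available without any model.

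We compare instead with the *best* algorithm for the true model on the given action set, and we allow arbitrary models. If knowing the model reduces the regret from $d\sqrt T$ to $\sqrt{sT}$, how much of this gain survives when the model is one of $M$ candidates? Existing general methods give $\widetilde O(\min\{\sqrt{MsT},d\sqrt T\})$, so they keep none of it once $M\ge d^2/s$. We show that, for polynomially many models, *the square root of the gain always survives, and in general no more*. For example, $s=d$ gives the rate $d^{3/4}\sqrt T$.

Let $k$ bound the rank of each action set, so that $k=d$ for a general action set and $k\le K$ with $K$ actions. We prove three results.

1. **An oracle inequality (Theorem 3.1).** Given any $M$ base algorithms and any $n$, our algorithm has, on every instance, regret at most
$$\frac Tn\times(\text{smallest $n$-round regret of a base algorithm})+O\big(\sqrt{kdn}\log T+\sqrt{kT\log M}\big).$$
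2. **The price of parameter selection (Theorem 4.1).** Optimizing over $n$ gives the worst-case minimax regret of a union of models, up to logarithms, for every regret profile.
3. **The computational cost (Theorem 4.5).** For $k=s=d$, a method that calls the base algorithms polynomially often has regret $\widetilde\Omega(d\sqrt T)$, although $\widetilde O(d^{3/4}\sqrt T)$ is attainable.

The usual reductions either divide the real rounds among the base algorithms or aggregate their reward predictions. Ours never gives a base algorithm a real reward. It runs the base algorithms in an estimated environment, and uses the distribution of their decisions as the *prior* of an exponential-weights learner.

## 2 Problem Formulation

This section defines the bandit problem, the quantity we determine, and the way our algorithm accesses its base algorithms. Throughout, $c$ and $C$ denote positive absolute constants.

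### 2.1 Stochastic Linear Bandits

There is a finite set $\mathcal X$ of contexts with a known distribution of full support. Each context $x$ has a finite action set $\mathcal A(x)\subset\mathbb R^d$ whose span has dimension at most $k\le d$. No bound below depends on the cardinalities of these sets. A *fixed action set* is the case $|\mathcal X|=1$.

In round $t$, the agent sees an independent context $x_t$, chooses $a_t\in\mathcal A(x_t)$, and observes $y_t=\langle a_t,\theta\rangle+\xi_t$, where the $\xi_t$ are independent standard Gaussians.

**Assumption 2.1.** The true parameter, and every parameter in a model, satisfies $|\langle a,\theta\rangle|\le1$ for all $x$ and all $a\in\mathcal A(x)$.

The regret of an algorithm $\mathcal B$ and the minimax regret of a set $\Theta$ are
$$\mathcal R_{\mathcal B}(T,\theta)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A(x_t)}\langle a,\theta\rangle-\langle a_t,\theta\rangle\Big),\qquad \mathcal R^*(T,\Theta)=\inf_{\mathcal B}\sup_{\theta\in\Theta}\mathcal R_{\mathcal B}(T,\theta).$$

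### 2.2 Parameter Selection Setting

The agent is given models $\Theta_1,\dots,\Theta_M\subset\mathbb R^d$ and knows that $\theta$ lies in their union. The models may overlap and need not be convex.

A *regret profile* is a nondecreasing function $\rho:[T]\to[0,\infty)$ such that $\rho(t)/t$ is nonincreasing. Every nonnegative concave function on $[0,\infty)$ gives one. The *price of parameter selection* is
$$\mathcal P(k,d,M,T,\rho)=\sup\ \mathcal R^*\Big(T,\bigcup_i\Theta_i\Big).$$
The supremum is over all problems of Section 2.1 and all families of at most $M$ models that satisfy $\mathcal R^*(t,\Theta_i)\le\rho(t)$ for every $i$ and every $t\le T$.

### 2.3 Simulation Oracle

Let $\Pi$ be the set of policies, that is, maps $x\mapsto\pi(x)\in\mathcal A(x)$. For the true parameter $\theta$, write
$$v(\pi)=\mathbb E_x\langle\pi(x),\theta\rangle,\qquad v^*=\max_\pi v(\pi),\qquad \Sigma_\pi=\mathbb E_x\,\pi(x)\pi(x)^\top.$$
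We extend functions of $\pi$ to distributions on $\Pi$ by averaging. Any algorithm can be viewed as drawing a policy $\pi_t$ before it sees $x_t$, since it can draw its action for every possible context in advance.

Fix base algorithms $\mathcal B_1,\dots,\mathcal B_M$ and a simulation length $n$. For any $\vartheta\in\mathbb R^d$, run $\mathcal B_i$ for $n$ rounds with parameter $\vartheta$, and let $q_{i,\vartheta}$ be the law of the policy it uses in a uniformly random round. The *simulation oracle* returns $\bar q_\vartheta=\frac1M\sum_iq_{i,\vartheta}$. It needs no interaction with the real environment. At the true parameter,
$$v^*-v(q_{i,\theta})=\mathcal R_{\mathcal B_i}(n,\theta)/n. \tag{1}$$

## 3 Parameter Selection Algorithm

We call our algorithm *parameter selection by simulation* (PS-SIM). By (1), it suffices to compete with the distribution $q_{i,\theta}$ of the best base algorithm. This distribution is unknown. Exponential weights can nevertheless compete with it when started from a prior that is close to it in relative entropy. PS-SIM obtains such a prior from the simulation oracle and improves it in phases of doubling length.

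We may assume that the actions together span $\mathbb R^d$, since otherwise we can work in their span. For a distribution $p$ on $\Pi$, let $S_p(x)=\sum_\pi p(\pi)\pi(x)\pi(x)^\top$. Appendix A.1 constructs an exploration distribution $\nu$ such that $S_\nu(x)$ has range $\operatorname{span}\mathcal A(x)$ and
$$a^\top S_\nu(x)^+a\le2k\quad(a\in\mathcal A(x)),\qquad \operatorname{tr}(\Sigma_\pi\Sigma_\nu^{-1})\le2d\quad(\pi\in\Pi). \tag{2}$$
Set $B=\sqrt{2kdn}$, $T_0=\lceil16B+256k\log M\rceil$, and
$$T_j=2^jT_0,\qquad \eta_j=\frac{B}{kT_j}+\sqrt{\frac{\log M}{kT_j}},\qquad \beta_j=\frac{B}{dT_j},\qquad \gamma_j=4k\eta_j\le\frac12.$$

> **Algorithm 1: PS-SIM**
>
> **Input:** base algorithms $\mathcal B_1,\dots,\mathcal B_M$ and simulation length $n$.
>
> **Phase 0.** For $T_0$ rounds, draw $\pi_t\sim p_t=\nu$ and play $a_t=\pi_t(x_t)$.
>
> **Phase $j=1,2,\dots$** Compute $\displaystyle\hat\theta_{j-1}=\frac1{T_{j-1}}\sum_{t\in\text{phase }j-1}\Sigma_{p_t}^{-1}a_ty_t$, and reset the weights $w_t$ to $\bar q_{\hat\theta_{j-1}}$. Then, for $T_j$ rounds:
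>
> 1. Draw $\pi_t\sim p_t=(1-\gamma_j)w_t+\gamma_j\nu$, play $a_t=\pi_t(x_t)$, and observe $y_t$.
> 2. For each $\pi$, set $\hat r_t(\pi)=\pi(x_t)^\top S_{p_t}(x_t)^+a_ty_t$ and $b_t(\pi)=\operatorname{tr}(\Sigma_\pi\Sigma_{p_t}^{-1})$.
> 3. Update $w_{t+1}(\pi)\propto w_t(\pi)\exp\big(\eta_j(\hat r_t(\pi)+\beta_jb_t(\pi))\big)$.

**Remark (What the algorithm needs).** PS-SIM uses neither $T$ nor regret bounds for the base algorithms, and it imposes no stability condition on them. The proof also applies when the real noise is only conditionally 1-sub-Gaussian. The regrets of the base algorithms are then still measured under Gaussian noise.

### 3.1 Regret Analysis of PS-SIM

We give the regret bound and outline its proof. Appendix A contains the details.

**Theorem 3.1.** For all base algorithms, all $n,T\ge1$, and every $\theta$ satisfying Assumption 2.1,
$$\mathcal R_{\text{PS-SIM}}(T,\theta)\le\frac Tn\min_{i\in[M]}\mathcal R_{\mathcal B_i}(n,\theta)+C\sqrt{kdn}\,\log(2T)+C\sqrt{kT\log M}.$$

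***Proof Sketch.*** Let $i$ attain the minimum and put $q=q_{i,\theta}$, which is not random. Summing over the rounds $t\le T$ of phase $j\ge0$, define
$$G_j=\mathbb E\sum_t\big(v(q)-v(p_t)\big),\qquad V_j=\mathbb E\sum_t\operatorname{tr}(\Sigma_q\Sigma_{p_t}^{-1}).$$
Thus $G_j$ is the regret against $q$, and $V_j$ measures how poorly the phase explores the directions that $q$ uses.

**Step 1.** The quality of the next prior depends only on $V_j$.

**Lemma 3.2.** For every completed phase $j\ge0$, we have $\mathbb E\,\mathrm{KL}(q\,\|\,\bar q_{\hat\theta_j})\le\log M+nV_j/T_j^2$.

**Step 2.** Because of the bonus $b_t$, a phase with large $V_j$ has correspondingly small regret against $q$.

**Lemma 3.3.** For every phase $j\ge1$ that starts by round $T$,
$$G_j+\beta_jV_j\le\frac{\mathbb E\,\mathrm{KL}(q\,\|\,\bar q_{\hat\theta_{j-1}})}{\eta_j}+20B+16\sqrt{kT_j\log M}.$$

The choice $B^2=2kdn$ makes the term $\beta_jV_j$ pay for the simulation error in phase $j+1$. Summing over phases then proves the theorem.

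### 3.2 Related Work (Upper Bound)

Corralling (Agarwal et al., 2017; Pacchiano et al., 2020) and regret balancing (Abbasi-Yadkori et al., 2020) combine general base algorithms. Under stability or high-probability conditions, they turn a known bound $\sqrt{sT}$ into $\widetilde O(\sqrt{MsT})$. Ignoring the models gives $\widetilde O(\sqrt{kdT})$ (Foster and Rakhlin, 2020; Foster et al., 2020).

Logarithmic dependence on $M$ has been obtained for particular kinds of base learner. Moradipari et al. (2022) aggregate least-squares predictors. Luo et al. (2022) use learners built for switching regret. Kassraie et al. (2023) estimate the rewards of unplayed agents with the Lasso. They obtain regret of order $\sqrt{T\log^3M}+T^{3/4}\sqrt{\log M}$, with constants that depend on an exploratory distribution. Theorem 3.1 applies to arbitrary base algorithms and has no such constants.

Integrating Theorem 3.1 over $\theta$ also lets PS-SIM compete with the Bayes-optimal $n$-round algorithm for each of $M$ arbitrary priors. The bounds of Hong et al. (2022) for mixture priors, and of Afshar et al. (2026) for Bayesian model selection, are polynomial in $M$.

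Within a phase, PS-SIM is exponential weights for linear bandits with design-based exploration (Bubeck et al., 2012). Variance bonuses go back to Auer et al. (2002) and Bartlett et al. (2008). Using a negative regret term to cancel another error appears in Agarwal et al. (2017), Foster et al. (2020) and Luo et al. (2022). Here that device is applied to the error of a simulated prior.

## 4 The Price of Parameter Selection

We now show that Theorem 3.1 cannot be improved by more than logarithmic factors. Define
$$\Psi=\min_{n\in[T]}\Big\{\sqrt{kdn}+\frac{T\rho(n)}n\Big\},\qquad \Gamma=\min\Big\{\sqrt{kdT},\ \Psi+\sqrt{kT\log M}\Big\}.$$

### 4.1 Minimax Analysis

**Theorem 4.1.** Let $3\le k\le d\le M$ and $T\ge d^2$. For every regret profile $\rho$,
$$\frac{c\,\Gamma}{\log d}\ \le\ \mathcal P(k,d,M,T,\rho)\ \le\ C\,\Gamma\log T.$$
For $k=d$, the lower bound holds with a fixed action set. If in addition $\rho(t)\ge C\sqrt t$ for all $t$, it holds with models that are balls of equal radius in some norm.

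The table lists the two main cases. In the second row, only the regret at horizon $T$ is constrained.

| Regret with a known model | Order of $\Psi$ | Fixed action set |
|---|---|---|
| $\rho(t)=\sqrt{st}$, with $1\le s\le kd$ | $\big(\sqrt{sT}\cdot\sqrt{kdT}\big)^{1/2}$ | $d^{1/2}s^{1/4}\sqrt T$ |
| $\rho(t)=R$, with $1\le R\le\sqrt{kdT}$ | $R^{1/3}\big(\sqrt{kdT}\big)^{2/3}$ | $(d^2RT)^{1/3}$ |

***Proof Sketch.*** The upper bound follows from Theorem 3.1. For the lower bound, the parameter contains $m$ blocks of bits that can be read at a cost. One block encodes the optimal policy, and the model says which.

Fix integers $\kappa,N,r,m$ with $D=N\kappa$, $mr\le D$ and $2D+1\le d$. Fix numbers $0<\varepsilon\le1/2$ and $0<2\alpha\le\lambda\le1/2$, and a map $F:\{\pm1\}^r\to\{\pm1\}^D$.

Parameters have the form $\theta=(1,\sigma,z)$. The vector $\sigma=(\sigma^1,\dots,\sigma^N)$ has $N$ parts of length $\kappa$. The vector $z=(z_1,\dots,z_m)$ has $m$ consecutive blocks of length $r$, and $z(u)$ denotes its $u$-th coordinate. Contexts are uniform on $[N]$, and context $x$ offers two kinds of action:

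- a *main action* for each $\mathsf v\in\{\pm1\}^\kappa$, with mean $\varepsilon\langle\mathsf v,\sigma^x\rangle/\kappa$;
- a *reading action* for each $u\in[mr]$ with $u\equiv x\pmod N$, with mean $-\lambda+\alpha z(u)$.

Each action set has rank at most $2\kappa$. The models are
$$\Theta_i=\big\{(1,F(z_i),z):z\in\{\pm1\}^{mr}\big\},\qquad i\in[m].$$
They satisfy Assumption 2.1. The optimal mean is always $\varepsilon$, and each read costs at least $\lambda/2$ in regret.

**Step 1.** An agent that knows the model reads one block and then plays optimally.

**Lemma 4.2.** Let $n\ge T/d$ and $p=r/(N\lceil r/N\rceil)$. Suppose that $\lambda=\varepsilon/p$ and $\alpha^2=50r\log d/(pn)$. For every $F$ and $i$, some algorithm has regret at most $6\varepsilon\min\{t,n\}$ on $\Theta_i$ for all $t\le T$.

**Step 2.** An agent that does not know the model might sample a little of each block and look for a relation with $\sigma$. A random $F$ prevents this.

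A *measurement procedure* for a sign vector $\omega$ observes a bounded number of values $o_t+\langle u_t,\omega\rangle+\xi_t$. The offsets $o_t$, the vectors $u_t$ and the decision to stop are determined by earlier observations and by a seed independent of $\omega$. The *transcript* $\tau$ consists of the seed and the observations.

**Lemma 4.3.** Let $200\log d\le r\le D/1000$. There is a map $F$ with the following two properties.

(a) $|\langle F(\zeta),F(\zeta')\rangle|\le D/10$ whenever $\zeta\ne\zeta'$.

(b) Let $\omega$ be uniform on $\{\pm1\}^{r+D}$ under $\mathbb P_0$, and let $\omega=(\zeta,F(\zeta))$ with $\zeta$ uniform under $\mathbb P_F$. Consider any procedure that always has $\sum_t\|u_t\|^2\le r/100$. For every event $E$ and vector $U$ determined by $\tau$,
$$\mathbb P_F\big(E\cap\{\langle U,\omega\rangle\le\sqrt r\,\|U\|\}\big)\ge\mathbb P_0(E)-\tfrac15.$$

So the agent must either read a constant fraction of all the blocks or lose order $\varepsilon$ per round.

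**Lemma 4.4.** Take $r$ and $F$ as in Lemma 4.3. Let $T\ge N$, $\varepsilon^2T\le\kappa r/200$ and $J=\lfloor r/(200\alpha^2)\rfloor$. Then
$$\mathcal R^*\Big(T,\bigcup_i\Theta_i\Big)\ge\tfrac1{10}\min\{\varepsilon T,\ mJ\lambda/2\}.$$
If reading actions are withdrawn so that fewer than $mJ/2$ reads are possible, the bound is $\varepsilon T/10$.

Appendix B proves these lemmas, chooses the parameters, and converts the models into balls.

### 4.2 Number of Calls to the Base Algorithms

PS-SIM uses the full law $\bar q_\vartheta$, including very unlikely policies, so it is not computationally efficient. No black-box method can avoid this. A *call* submits any history to any base algorithm and returns that algorithm's next action. A *black-box master* knows the action set and learns about the base algorithms only through calls.

**Theorem 4.5.** Let $d\ge3$, $T\ge d^2$, $s,S\ge1$ and $\log(dS)\le cd$. There is a fixed action set in $\mathbb R^d$ with the following property. For every black-box master that makes at most $S$ calls, there are at most $d$ base algorithms and a parameter $\theta$ such that one base algorithm has regret at most $\sqrt{st}$ for all $t\le T$, while the master has regret at least
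$$c\sqrt{T\min\Big\{d^2,\ \frac{ds}{\log d\,\log(dS)}\Big\}}.$$

When $s$ is polynomially smaller than $d^2$, reaching the optimal rate $\widetilde O(d^{1/2}s^{1/4}\sqrt T)$ therefore takes $\exp(\widetilde\Omega(\sqrt s))$ calls.

### 4.3 Related Work (Lower Bound)

Singleton models in a multi-armed bandit already force regret $\sqrt{MT}$, but that example needs $M$ actions. It leaves open an additive bound of the form $\rho(T)+\sqrt{kT\log M}$, up to logarithms. Theorem 4.1 rules out such a bound.

In particular, take $k=3$, $\rho(t)=\sqrt t$ and $d$ large. The construction then has at most three actions per context and $m=\Theta(\sqrt d\log d)$ models, and it forces regret $\Omega(\sqrt{mT}/\log d)$. Agarwal et al. (2017) asked whether the dependence on the number of base algorithms can be made logarithmic. For unrestricted base algorithms, a constant number of actions is not enough.

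For coordinate subspaces of dimension $d_0$, the first row of the table gives $\widetilde O(\sqrt{dd_0T})$. This is the sparse-bandit rate of Abbasi-Yadkori et al. (2012), which is thus one instance of the geometric mean.

Suboptimal actions that spell out the optimal one were used by Amin et al. (2011) and Jun and Zhang (2020). Our construction has many such codes and hides which one is valid. The proof of Lemma 4.3 adapts the idea of soft covering (Wyner, 1975) so that it holds for all adaptive procedures at once.

## 5 Conclusions

We determined, up to logarithmic factors, the worst-case regret of a union of models in terms of the regret of its members. For $\sqrt t$ profiles and polynomially many models, it is the geometric mean of the regret with a known model and the regret with no model.

Our upper bound assumes a fixed action set or a known context distribution. Appendix B.7 shows that it fails for arbitrary sequences of action sets. We do not know whether it extends to an unknown context distribution. The lower bound for balls uses a specially constructed norm, and the exact price for Euclidean balls remains open.

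## A Proofs of Section 3

The standard facts (T1)–(T6) used below are stated in Appendix C.

### A.1 The Exploration Distribution

Let $\nu'$ choose $\pi(x)$ independently for each $x$ from the design (T1) on $\mathcal A(x)$. Let $\nu''$ maximize $\log\det\Sigma_p$ over distributions $p$ on $\Pi$. The derivative at $\nu''$ toward any policy $\pi$ is nonpositive, so $\operatorname{tr}(\Sigma_\pi\Sigma_{\nu''}^{-1})\le d$. Hence $\nu=(\nu'+\nu'')/2$ satisfies (2).

### A.2 Proof of Lemma 3.2

Compare the $n$-round runs of $\mathcal B_i$ under $\theta$ and under a fixed $\vartheta$. The context of a round is independent of the policy used in that round. By (T2), the relative entropy between the two runs is
$$\frac12\sum_{t=1}^n\mathbb E_\theta\langle\pi_t(x_t),\vartheta-\theta\rangle^2=\frac n2\|\vartheta-\theta\|^2_{\Sigma_q}.$$
Data processing and $\bar q_\vartheta\ge q_{i,\vartheta}/M$ give
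$$\mathrm{KL}(q\,\|\,\bar q_\vartheta)\le\log M+\frac n2\|\vartheta-\theta\|_{\Sigma_q}^2\qquad\text{for every }\vartheta. \tag{3}$$

Given the past, $\Sigma_{p_t}^{-1}a_ty_t$ has mean $\theta$. Since $\mathbb E[y_t^2\mid\text{past},x_t,a_t]\le2$, its conditional second moment in the $\Sigma_q$-seminorm is at most $2\operatorname{tr}(\Sigma_q\Sigma_{p_t}^{-1})$. Martingale differences are orthogonal, so
$$\mathbb E\|\hat\theta_j-\theta\|^2_{\Sigma_q}\le2V_j/T_j^2.$$
Apply (3) at $\vartheta=\hat\theta_j$ and take expectations. ∎

### A.3 Proof of Lemma 3.3

We drop the subscript $j$ from $\eta,\beta,\gamma$. Fix a round $t$ and a policy $\pi$, and put
$$S=S_{p_t}(x_t),\qquad g=\eta\,\pi(x_t)^\top S^+a_t,\qquad h=\eta\beta\,b_t(\pi),\qquad \mu=\langle a_t,\theta\rangle.$$
From $p_t\ge\gamma\nu$ and (2),
$$|g|\le\frac{2k\eta}\gamma=\frac12,\qquad 0\le h\le\frac{2d\eta\beta}\gamma=\frac B{2kT_j}\le\frac12.$$
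Average over the noise and use $e^X\le1+X+X^2$ for $X\le3/2$. This gives
$$\mathbb E_\xi\,e^{gy_t+h}\le e^{g\mu+g^2/2+h}\le1+g\mu+4g^2+2h.$$

Next average over $a_t$ given $x_t$. Since $\pi(x_t)$ lies in the range of $S$,
$$\mathbb E[g\mu]=\eta\langle\pi(x_t),\theta\rangle,\qquad \mathbb E[g^2]=\eta^2\,\pi(x_t)^\top S^+\pi(x_t).$$
Since $w_t\le2p_t$, the $w_t$-average of $\pi(x_t)^\top S^+\pi(x_t)$ is at most $2k$, and $b_t(w_t)\le2d$. Let $Z_t=\sum_\pi w_t(\pi)e^{\eta(\hat r_t(\pi)+\beta b_t(\pi))}$. Averaging over $x_t$ and applying Jensen's inequality, we obtain
$$\mathbb E[\log Z_t\mid\text{past}]\le\eta\,v(w_t)+8k\eta^2+4d\eta\beta. \tag{4}$$

The product of the $Z_t$ over the phase is the average of $\exp(\eta\sum_t(\hat r_t+\beta b_t))$ under the prior. The Gibbs variational inequality therefore gives
$$\sum_t\log Z_t\ge\eta\sum_t\big(\hat r_t(q)+\beta b_t(q)\big)-\mathrm{KL}(q\,\|\,\bar q_{\hat\theta_{j-1}}). \tag{5}$$
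Also $\mathbb E\,\hat r_t(q)=v(q)$ and $v(w_t)\le v(p_t)+2\gamma$. Combining these facts with (4) and (5),
$$G_j+\beta V_j\le\frac{\mathbb E\,\mathrm{KL}(q\,\|\,\bar q_{\hat\theta_{j-1}})}\eta+T_j(16k\eta+4d\beta).$$
The last term equals $20B+16\sqrt{kT_j\log M}$. ∎

### A.4 Proof of Theorem 3.1

By Lemma 3.2, $T_j=2T_{j-1}$ and $B^2=2kdn$,
$$\frac{\mathbb E\,\mathrm{KL}(q\,\|\,\bar q_{\hat\theta_{j-1}})}{\eta_j}\le\sqrt{kT_j\log M}+\frac{kT_j}B\cdot\frac{nV_{j-1}}{T_{j-1}^2}=\sqrt{kT_j\log M}+\beta_{j-1}V_{j-1}.$$
Lemma 3.3 then gives
$$G_j\le\beta_{j-1}V_{j-1}-\beta_jV_j+20B+17\sqrt{kT_j\log M}.$$
The first two terms telescope, and $\beta_0V_0\le2B$ by (2). Every phase $j\ge1$ that starts has $T_j\le2T$. So there are at most $\log_2(2T)$ such phases, and $\sum_{j\ge1}\sqrt{T_j}\le5\sqrt T$. Moreover,
$$G_0\le2\min\{T_0,T\}\le CB+C\sqrt{kT\log M}.$$
The regret equals $T(v^*-v(q))+\sum_{j\ge0}G_j$, and (1) completes the proof. ∎

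## B Proofs of Section 4

Throughout this appendix, $\Lambda=\log d$.

### B.1 An Information Bound

**Lemma B.1.** Let $\omega$ be a uniform sign vector. For every measurement procedure and every set $Q$ of coordinates,
$$I(\omega_Q;\tau)\le\frac12\,\mathbb E\sum_t\sum_{l\in Q}u_{t,l}^2.$$

*Proof.* The coordinates of $\omega$ are independent, so the chain rule gives $I(\omega_Q;\tau)\le\sum_{l\in Q}I(\omega_l;\tau\mid\omega_{-l})$. Let $P_\omega$ be the law of $\tau$ given $\omega$, and let $\omega'$ be $\omega$ with coordinate $l$ set to zero. Since $P_{\omega'}$ does not depend on $\omega_l$, the $l$-th term is at most $\mathbb E\,\mathrm{KL}(P_\omega\|P_{\omega'})$. By (T2), this equals $\frac12\mathbb E\sum_tu_{t,l}^2$. ∎

### B.2 Proof of Lemma 4.2

Each context offers at most $g=\lceil r/N\rceil$ bits of block $i$. In each of the first $n$ rounds, the algorithm selects each offered bit with probability $1/g$. With the remaining probability it plays an arbitrary main action. A given bit is thus read with probability $p/r$ per round. The expected regret per round is at most $2\varepsilon+\frac32p\lambda\le4\varepsilon$.

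After round $n$, the algorithm estimates each bit by the sign of $\sum(y_t+\lambda)$ over its reads. This gives a string $\hat\zeta$. From then on, it plays the main action $F(\hat\zeta)^x$ in context $x$.

For later use, we assume only that each coordinate of block $i$ has absolute value at least $0.4$. After $\ell$ reads, its sign is estimated incorrectly with probability at most $e^{-0.08\ell\alpha^2}$. Averaging over the binomial law of $\ell$ bounds the error probability by
$$\Big(1-\frac pr\big(1-e^{-0.08\alpha^2}\big)\Big)^n\le\exp(-0.04\,np\alpha^2/r)=d^{-2}.$$
Hence $\hat\zeta$ is wrong with probability at most $r/d^2\le1/d\le n/T$. The rounds after $n$ contribute at most $2\varepsilon n$ to the regret. ∎

### B.3 Proof of Lemma 4.3

Choose the values $F(\zeta)$ independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $4^r\cdot2e^{-D/200}\le1/4$.

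Let $\mathcal S$ be the family of subsets of $\{\pm1\}^{r+D}$ of the form $\{f>0\}\cap\{f'\le0\}$, where $f$ and $f'$ are polynomials of degree at most two. Since $r+D\le d$, (T4) gives $|\mathcal S|\le2^{4d^3}$.

For a fixed $H\in\mathcal S$, the $2^r$ indicators $\mathbf 1\{(\zeta,F(\zeta))\in H\}$ are independent, and their average has mean $\mathbb P_0(\omega\in H)$. By Hoeffding's inequality and a union bound,
$$|\mathbb P_F(\omega\in H)-\mathbb P_0(\omega\in H)|\le2^{-r/3}\quad\text{for all }H\in\mathcal S, \tag{6}$$
except with probability $2^{4d^3+1}\exp(-2\cdot2^{r/3})\le1/4$. Fix an $F$ that satisfies both (a) and (6).

Now consider any procedure as in (b). Let $\bar P$ be the law of $\tau$ under $\mathbb P_0$, and let $L_\tau(\omega)=\frac{dP_\omega}{d\bar P}(\tau)$. The noise is Gaussian, so for each fixed $\tau$ the function $\log L_\tau$ is a polynomial of degree at most two in $\omega$. Put
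$$A=2^{r/4},\qquad H_\tau=\{\omega:\langle U,\omega\rangle\le\sqrt r\,\|U\|\}.$$

If $\omega$ were uniform and independent of $\tau$, the event $\{L_\tau(\omega)>A\}\cup\{\omega\notin H_\tau\}$ would have probability at most $1/A+e^{-r/2}\le2/A$. This follows from the inequalities of Markov and Hoeffding. Lemma B.1 gives $I(\omega;\tau)\le r/200$. By (T3),
$$\mathbb P_0\big(L_\tau(\omega)>A\ \text{ or }\ \omega\notin H_\tau\big)\le\frac{r/200+\log2}{\log(A/2)}\le\frac1{10}. \tag{7}$$

For every $\tau$ and every $a>0$, the set $\{L_\tau>a\}\cap H_\tau$ belongs to $\mathcal S$. Integrating (6) over $a\in[0,A]$ shows that, for each fixed $\tau$,
$$\mathbb E_{\omega\sim\mathbb P_F}\big[L_\tau\mathbf 1_{H_\tau}\big]\ge\mathbb E_{\omega\sim\mathbb P_F}\big[\min\{L_\tau,A\}\mathbf 1_{H_\tau}\big]\ge\mathbb E_{\omega\sim\mathbb P_0}\big[L_\tau\mathbf 1\{L_\tau\le A\}\mathbf 1_{H_\tau}\big]-2^{-r/12}.$$
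Integrate this inequality over $\tau\in E$ with respect to $\bar P$. The left side becomes the probability in (b). By (7), the right side is at least $\mathbb P_0(E)-\frac1{10}-2^{-r/12}\ge\mathbb P_0(E)-\frac15$. ∎

### B.4 Proof of Lemma 4.4

Fix an agent. Let $t_0$ be the round in which it makes its $\lceil mJ/2\rceil$-th read, or $T$ if there is no such round. Let $E_i$ be the event that block $i$ is read at most $J$ times up to round $t_0$. In every run, $E_i$ holds for at least half of the indices $i$.

Let $\mathbb P_0$ be the law under which $\sigma$ and $z$ are independent and uniform. This law does not depend on $i$, so some $i$ has $\mathbb P_0(E_i)\ge1/2$. Fix that $i$.

Run the agent until round $t_0$, but stop just before any $(J+1)$-th read of block $i$. This is a measurement procedure for $\omega=(z_i,\sigma)$. Its seed consists of the contexts, the agent's randomness and the other blocks of $z$. It satisfies
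$$\sum_t\|u_t\|^2\le T\varepsilon^2/\kappa+J\alpha^2\le r/100.$$
Under $\mathbb P_F$, the parameter lies in $\Theta_i$.

Let $n_x$ count the occurrences of context $x$ in $T$ rounds. Then $\mathbb E\sum_xn_x^2\le T^2/N+T\le2T^2/N$. By Markov's inequality, the event $E=E_i\cap\{\sum_xn_x^2\le20T^2/N\}$ has $\mathbb P_0(E)\ge2/5$.

Let $U$ be the sum of the vectors $u_t$ over the main actions played, so that $\langle U,\omega\rangle$ is their total mean reward. On $E$,
$$\|U\|^2\le\sum_xn_x^2\varepsilon^2/\kappa\le20\varepsilon^2T^2/D.$$
By Lemma 4.3, with $\mathbb P_F$-probability at least $1/5$, the event $E$ holds and
$$\langle U,\omega\rangle\le\varepsilon T\sqrt{20r/D}\le\varepsilon T/2.$$

On this event there are two cases. If the agent has made at least $mJ/2$ reads, they cost at least $mJ\lambda/4$. Otherwise the procedure covers all $T$ rounds. Reads have negative mean, so the regret is then at least $\varepsilon T/2$. Every round has nonnegative regret, and both claims follow by taking expectations. ∎

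### B.5 Proof of Theorem 4.1

**Upper bound.** Let $n$ attain $\Psi$, and choose $\mathcal B_i$ with $n$-round regret at most $\rho(n)+1/T$ on $\Theta_i$. Theorem 3.1 gives regret at most $C(\Psi+\sqrt{kT\log M})\log T$.

Alternatively, the parameters allowed by Assumption 2.1 form the unit ball of the norm $\max_a|\langle a,\cdot\rangle|$. This ball has a $1/T$-net of size at most $(3T)^d$. Use the greedy policies of the net points as base algorithms, with $n=1$. One of them has one-round regret at most $2/T$, so Theorem 3.1 gives regret at most $C\sqrt{kdT}\log T$.

**Lower bound.** It suffices to prove
$$\mathcal P\ge\frac c\Lambda\sqrt{kT\min\{d,\log M\}}\qquad\text{and}\qquad\mathcal P\ge\frac c\Lambda\min\{\Psi,\sqrt{kdT}\}. \tag{8}$$
Singleton models have minimax regret zero, so (T5) gives
$$\mathcal P\ge c\sqrt{kT}. \tag{9}$$
Take $\kappa=\lfloor(k-1)/2\rfloor$ and $N=\lfloor(d-1)/(2\kappa)\rfloor$. Then $\kappa\ge k/4$ and $D\ge d/6$, and $N=1$ when $k=d$.

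*First inequality of (8).* If $\min\{d,\log M\}\le C\Lambda^2$, it follows from (9). Otherwise take $r=\lfloor\min\{\log M,D/1000\}\rfloor$, which is at least $200\Lambda$. Set $m=1$ and $\varepsilon^2=\kappa r/(200T)$, and remove all reading actions. The set $\Theta_1$ is a union of $2^r\le M$ singletons. Lemma 4.4 gives regret at least $\varepsilon T/10\ge c\sqrt{krT}$.

*Second inequality of (8).* Let $n$ be the largest integer in $[T]$ such that
$$\sqrt{kdn}\le T\rho(n)/n. \tag{10}$$
If there is none, then $\Psi\le2\sqrt{kd}$ and (9) suffices. If $n<T$, then $\Psi\le2\sqrt{kd(n+1)}$. Thus, whenever $n$ exists, $\min\{\Psi,\sqrt{kdT}\}\le3\sqrt{kdn}$.

Put $r_*=dn/T\le d$, so that $\sqrt{kdn}=\sqrt{kr_*T}$. If $r_*\le C\Lambda^2$, then (9) suffices again. Otherwise $n\ge T/d$, and we set
$$r=\Big\lfloor\frac{r_*}{10^6\Lambda}\Big\rfloor,\qquad m=\lfloor D/r\rfloor\le M,\qquad\varepsilon^2=\frac{\kappa r}{200T},$$
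with $p,\lambda,\alpha$ as in Lemma 4.2. The requirements of the construction hold:

- We have $200\Lambda\le r\le D/1000$.
- From $1/p\le1+N/r$ and $T\ge d^2$, we get $\varepsilon\le\lambda\le2/\sqrt{200}$.
- From $p\le r/N$, we get $\alpha^2/\lambda^2=10^4\Lambda pT/(n\kappa)\le6\cdot10^4\Lambda r/r_*\le1/4$.

By (10), $\varepsilon\le\rho(n)/(20n)$. A regret profile satisfies $\rho(t)\ge\rho(n)\min\{t,n\}/n$, and therefore
$$\varepsilon\min\{t,n\}\le\rho(t)/20. \tag{11}$$
Lemma 4.2 now shows that $\mathcal R^*(t,\Theta_i)\le\rho(t)$ for all $i$ and all $t\le T$.

Finally, $J\ge r/(400\alpha^2)$ and $mr\ge d/12$, so
$$\frac{mJ\lambda}2\ge\frac{d}{9600}\cdot\frac{\varepsilon n}{50\Lambda r}=\frac{\varepsilon T\,r_*}{480000\,\Lambda r}\ge\varepsilon T.$$
Lemma 4.4 gives $\mathcal P\ge\varepsilon T/10\ge c\sqrt{kdn/\Lambda}$. This proves (8).

**Balls of equal radius.** Singletons are balls of radius zero, so only the last construction has to be changed. Let $k=d$, $N=1$ and $\kappa=D=\lfloor(d-1)/3\rfloor$. Here $d$ is large, so $\kappa\ge k/4$ and $D\ge d/6$ still hold. Choose the other parameters as above, which gives $p=1$ and $\lambda=\varepsilon$.

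Parameters now have the form $(1,\sigma,z,\psi)$ with $\psi\in\mathbb R^m$. Define the symmetric polytope and the centers
$$\mathcal K=\operatorname{conv}\big\{\pm(0,F(z_j),z,e_j):j\in[m],\ z\in\{\pm1\}^{mr}\big\},\qquad\mu_i=(1,0,0,-e_i).$$
The models are $\mu_i+\mathcal K$. Keep the reading actions, and replace the other actions by:

- a main action for each $\zeta\in\{\pm1\}^r$, with mean $\varepsilon(\langle F(\zeta),\sigma\rangle/D-0.9)$;
- a *default action* for each $j\in[m]$, with mean $-\varepsilon\psi_j$.

*Each model is easy.* Write a point of model $i$ as $\mu_i+\mathbb E[Y(0,F(Z_I),Z,e_I)]$, for a random sign $Y$, index $I$ and string $Z$. Put $\chi_j=\mathbb E[Y\mathbf 1\{I=j\}]$, so that $\sum_j|\chi_j|\le1$.

Default action $i$ has mean $\varepsilon(1-\chi_i)\ge0$. Every other default action $j$ has mean $-\varepsilon\chi_j\le\varepsilon(1-\chi_i)$, and every read has negative mean. Only a main action can therefore beat default action $i$.

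Suppose that main action $\zeta$ does so. Its mean is at most $0.1\varepsilon$, so $\chi_i>0.9$ and $\mathbb P(I=i)>0.9$. Its mean is also positive, so Lemma 4.3(a) gives $\mathbb P(Y=1,Z_I=\zeta)>0.8$. Hence $\mathbb P(Y=1,Z_i=\zeta)>0.7$. Every coordinate of block $i$ then has the sign prescribed by $\zeta$ and absolute value at least $0.4$.

Compute $\hat\zeta$ as in Appendix B.2. Except with probability $n/T$, either default action $i$ or main action $\hat\zeta$ is optimal. Run the algorithm of (T6) on this pair. All gaps are at most $4\varepsilon$, so the regret is at most $8\varepsilon\min\{t,n\}+60\sqrt t$. By (11), this is at most $0.9\rho(t)$ when $\rho(t)\ge120\sqrt t$.

*The union is hard.* Model $i$ contains every point $(1,F(z_i),z,0)$. At these points the optimal mean is $0.1\varepsilon$. Default actions have mean zero and are measurements with $u_t=0$.

Apply the proof of Lemma 4.4 with $\psi=0$. If $T'$ main actions are played, then $\|U\|\le\varepsilon T'/\sqrt D$. On the event of probability $1/5$ in that proof, their total mean reward is at most $\varepsilon T'(\sqrt{r/D}-0.9)\le0$. The regret on that event is therefore at least $\min\{0.1\varepsilon T,mJ\lambda/4\}=0.1\varepsilon T$.

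Finally, add a sufficiently small Euclidean ball to $\mathcal K$, which makes it the unit ball of a norm. The regret of a fixed algorithm is continuous in $\theta$, and there are finitely many horizons $t\le T$. By compactness, the enlarged models still satisfy Assumption 2.1 and have minimax regret at most $\rho(t)$. ∎

### B.6 Proof of Theorem 4.5

Put $r=\lceil200\log(dS)\rceil$ and $W=\min\{d^2,ds/(\Lambda r)\}$. We prove a lower bound of $c\sqrt{WT}$. If $W\le2\cdot10^6d$, use (T5) with $d$ arms and one constant base algorithm per arm.

Otherwise use the construction of Section 4.1 with $N=1$, $D=\kappa=\lfloor(d-1)/2\rfloor$ and $m=\lfloor D/r\rfloor$. The hypothesis on $S$ ensures that $r\le D$. Set
$$\varepsilon^2=\frac W{10^4\,T},\qquad\lambda=\varepsilon,\qquad n=\Big\lceil\frac{T\Lambda r}d\Big\rceil,\qquad\alpha^2=\frac{50\Lambda r}n\le\frac{50d}T\le\frac{\varepsilon^2}4.$$
The action set does not depend on $F$. Let $\mathcal B_i$ be the algorithm of Lemma 4.2. Its regret on $\Theta_i$ is at most $6\varepsilon\sqrt{tn}\le\sqrt{st}$. Each call can be answered with at most one evaluation of $F$, so we may instead allow the master $S$ such evaluations.

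Under $\mathbb P_0$, let $F$, $\sigma$ and $z$ be independent and uniform. Define $J$, $t_0$, $i$, $E_i$, the stopped procedure and $U$ as in Appendix B.4, with $F$ included in the seed. Lemma B.1 gives
$$I(z_i;\tau)\le J\alpha^2/2\le r/400,\qquad I(\sigma;\tau)\le T\varepsilon^2/(2D)\le D/500.$$

Consider two bad events. The first is that the stopped procedure evaluates $F$ at $z_i$. The second is that $\langle U,\omega\rangle>\frac12\sqrt D\,\|U\|$, which depends on $\omega$ only through $\sigma$. If $\omega$ were independent of $\tau$, these events would have probabilities at most $S2^{-r}$ and $e^{-D/8}$. By (T3), each has $\mathbb P_0$-probability at most $1/10$. So, with probability at least $3/10$, the event $E_i$ holds and neither bad event occurs.

Let $F'$ agree with $F$ except that $F'(z_i)=\sigma$. For $F'$, the parameter lies in $\Theta_i$. Run the master with $F'$ and the same randomness. On the event above, this run coincides with the original one up to round $t_0$.

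Since $\|U\|\le\varepsilon T/\sqrt D$, the main actions then earn at most $\varepsilon T/2$. As in Appendix B.4, the regret is at least $\min\{\varepsilon T/2,mJ\lambda/4\}$. This is at least $c\varepsilon T$, because $mJ\ge mr/(400\alpha^2)\ge cT$. By averaging, some fixed pair $(F',z)$ gives expected regret at least $c\sqrt{WT}$. ∎

### B.7 Arbitrary Sequences of Action Sets

Theorem 3.1 fails if the action sets may change arbitrarily, even when their sequence is known in advance. Let $T\ge d^2$ and $d\ge C\log^2T$. In the construction of Section 4.1, take $N=1$, $D=\lfloor(d-1)/2\rfloor$ and
$$m=\lceil10^5\log T\rceil,\qquad r=\lfloor D/m\rfloor,\qquad\lambda=\tfrac12,\qquad\alpha=\tfrac14,\qquad\varepsilon^2=\frac{Dr}{200T}.$$
Offer the reading actions only during the first $r\lceil100\log T\rceil$ rounds.

An agent that knows the model reads each of its $r$ bits $\lceil100\log T\rceil$ times. Each bit is then wrong with probability at most $T^{-3}$, so the regret is $O(d)$ at all times up to $T$. However, fewer than $mJ/2$ reads are possible in total. By Lemma 4.4, the union of these $O(\log T)$ models has minimax regret $\Omega(d\sqrt{T/\log T})$.

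## C Auxiliary Tools

Here LS stands for Lattimore and Szepesvári (2020).

**(T1) Kiefer–Wolfowitz** (LS, Theorem 21.1). Every finite set $\mathcal A$ of rank at most $k$ carries a distribution whose second-moment matrix $S$ has range $\operatorname{span}\mathcal A$ and satisfies $a^\top S^+a\le k$ for all $a\in\mathcal A$.

**(T2) Divergence decomposition** (LS, Chapter 15). Suppose that an adaptive procedure makes a bounded number of observations with standard Gaussian noise. Let their means be $\mu_t$ under $P$ and $\mu_t'$ under $P'$. Then $\mathrm{KL}(P\|P')=\frac12\mathbb E_P\sum_t(\mu_t-\mu'_t)^2$.

**(T3) Fano's inequality.** Suppose that an event has probability at most $\delta<1$ under the product of the laws of $X$ and $Y$. Then its probability under their joint law is at most $(I(X;Y)+\log2)/\log(1/\delta)$. This follows by applying data processing to the indicator of the event.

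**(T4) Counting sign patterns.** As $f$ ranges over a vector space of real functions of dimension $h$, the sets $\{f>0\}$ have VC dimension at most $h$. By the Sauer–Shelah lemma, they cut out at most $(\ell+1)^h$ subsets of any $\ell$ points.

**(T5) Multi-armed lower bound** (LS, Theorem 15.2 and its proof). For $T\ge k\ge2$, there are $k$ mean vectors in $[0,1]^k$ such that, with standard Gaussian noise, every algorithm has regret at least $\sqrt{(k-1)T}/27$ on one of them.

**(T6) MOSS** (LS, Theorem 9.1). For two arms with 1-sub-Gaussian noise and gap at most one, MOSS tuned to horizon $t$ has regret at most $60\sqrt t$.
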